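# Exact Attainment of the Cramér-Rao Bound on Homogeneous Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a vector space, only exponential families attain the *Cramér-Rao Bound (CRB)*. We study the corresponding question for the group-theoretic CRB on a reductive homogeneous space, and show that attainment constrains the parameter space as well as the model. With two or more i.i.d. measurements, the bound can be attained if and only if the space is flat. With arbitrary data, an unbiased estimator that satisfies two nondegeneracy conditions attains it only if the space splits into a flat part and a naturally reductive part. The likelihood is then an exponential family times a Riemannian Gaussian, and every simply connected space of this type carries such a model. On Lie groups and symmetric spaces, we also classify the biased estimators with a density that attain the bound. No invariance of the model is assumed. In particular, no unbiased estimator with a density attains the CRB on $SE(3)$, whatever the sensors and the noise. On $SE(2)$, no biased one does either.

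**Index Terms:** Cramér-Rao bound, efficiency, Lie groups, homogeneous spaces, pose estimation

## I. Introduction

Engineers judge an estimator by comparing its covariance with the Cramér-Rao bound (CRB). To interpret a gap between the two, one needs to know whether a better algorithm or a better experiment could close it. For vector-valued parameters the answer is classical: equality on an open set of parameters forces the model to be an exponential family [1], [2].

Directions, attitudes, poses and covariance matrices do not form vector spaces. Bounds for manifold-valued parameters were developed in [3]–[5], and for Lie groups in [6]. Khan and Chirikjian [7] obtained an exact bound on every reductive homogeneous space $G/H$, measuring the error with the group exponential. They gave conditions under which their bound agrees with the Riemannian one. They also stated the condition for equality, which is that the error be an affine function of the score [7, Cor. 2] (cf. [5, Cor. 3]). This condition is an overdetermined differential equation for the likelihood. To our knowledge, neither its solutions nor the spaces on which it has solutions have been determined.

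The closest geometric work is in information geometry. Henmi and Kobayashi [8] gave curvature conditions under which the inverse exponential map of a connection has a potential, and Ay and Amari [9] studied the same integrability question; see also [10]. Conditions of this kind reappear in Lemma 3, and our main task is to solve them. Metrics on Lie groups whose geodesics are the translates of one-parameter subgroups are studied in [11], where compact and two-step nilpotent groups arise in the positive definite case. We assume no metric, and show that an efficient estimator produces one.

Our contributions are as follows.

1. With $m\ge2$ i.i.d. measurements, the CRB can be attained only on flat spaces, and only by the sample mean in an exponential family (Theorem 1). This holds for any bias and any sample space.
2. For arbitrary data on any reductive space, we classify the unbiased estimators that attain the CRB and are *diffuse* and *stable* in the sense of Section II-A (Theorem 2). They exist only when the group-theoretic error is locally a Riemannian error.
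3. On Lie groups and symmetric spaces, we classify the diffuse estimators that attain the CRB with arbitrary bias (Theorem 3).
4. We reduce these results to tests on the Lie algebra and apply them to pose estimation.

*Organization of the Article:* Section II sets up the problem, and Section III derives the integrability conditions of the efficiency equation. Section IV contains the three theorems. Section V gives applications, and Section VI concludes. Two geometric proofs are deferred to the appendices.

*Notation:* $G$ is a connected Lie group and $H$ is a closed subgroup. We fix a decomposition $\mathfrak g=\mathfrak h\oplus\mathfrak m$ with $\mathrm{Ad}_H\mathfrak m\subseteq\mathfrak m$, and use the subscripts $\mathfrak h$ and $\mathfrak m$ for components. We write $\Theta=G/H$ and $n=\dim\Theta$. A representative $g$ of $\theta=gH$ identifies $T_\theta\Theta$ with $\mathfrak m$. The operators $d$ and $\nabla$ act on $\theta$ with the data held fixed.

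## II. Preliminaries

### A. Problem Formulation

Define $\mathrm{Exp}_\theta v=g\exp(v)H$ for $v\in\mathfrak m$. Fix an open set $\mathcal D\subseteq T\Theta$ whose fibers $\mathcal D_\theta$ are star-shaped neighborhoods of $0$, and on which $(\theta,v)\mapsto(\theta,\mathrm{Exp}_\theta v)$ is a diffeomorphism onto its image. The inverse, $\mathrm{Log}$, is real analytic. The principal matrix logarithm is an example.

Let $U\subseteq\Theta$ be open and connected. Let $f(x|\theta)>0$, $\theta\in U$, be probability densities with respect to a fixed measure on a sample space $\mathcal X$, and put $\ell=\log f$. The *error* of an estimator $\hat\theta:\mathcal X\to\Theta$ is
$$\eta=\mathrm{Log}_\theta\,\hat\theta(x).$$
This is the error of the horizontal lift used in [7]. For each $x$, it is a vector field on an open set $U_x\subseteq U$. Set
$$b=\mathbb E[\eta],\qquad \Sigma=\mathrm{Cov}(\eta),\qquad F=\mathbb E[d\ell\otimes d\ell],\qquad \Phi X=\mathbb E[\eta\,d\ell(X)].$$
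We assume the following throughout.

- **(A1)** Each $\theta\in U$ lies in $U_x$ for almost every $x$, and $\ell(x|\cdot)$ is smooth on $U_x$.
- **(A2)** $\mathbb E[d\ell]=0$. The tensors $b,\Sigma,F,\Phi$ are finite and smooth in $\theta$, and $\Sigma$ and $F$ are nonsingular.

These assumptions allow the likelihood to have a kink on a cut locus. The CRB is
$$\Sigma\succcurlyeq\Phi F^{-1}\Phi^\top. \tag{1}$$
The proof in [7, App. B] identifies the matrix in [7, Thm. 2] with our $\Phi$, so (1) is the exact bound of that article.

We call $\hat\theta$ *efficient* if equality holds in (1) throughout $U$. Since $U$ can be shrunk, a result that rules out efficiency shows that equality fails on a dense open set of parameters.

Two further properties are used.

- $\hat\theta$ is *diffuse* if its law is not concentrated on a set of zero volume. An estimator with a density is diffuse.
- $\hat\theta$ is *stable* if $\Phi$ has no negative eigenvalue on $U$. An unbiased Euclidean estimator has $\Phi=I$, and the condition $\|\Phi-I\|<1$ is sufficient.

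### B. Some Concrete Examples

*Example 1 (Exponential Families):* In an exponential family parametrized by its mean, the sample mean of the sufficient statistic is unbiased and efficient.

*Example 2 (Riemannian Gaussians):* Suppose that $\mathrm{Exp}$ is the exponential map of a homogeneous Riemannian metric with distance $\rho$, and let $\mathcal D$ be the region inside the tangent cut locus. Take $\mathcal X=\Theta$, $\hat\theta(x)=x$, and
$$f(x|\theta)\propto\exp\big(-\tfrac12\rho(\theta,x)^2\big)$$
with respect to volume (cf. [12]). The normalizing constant is finite because volume grows at most exponentially. By homogeneity, it does not depend on $\theta$. Hence $d\ell=\langle\eta,\cdot\rangle$ and $\Phi=\Sigma$ in an orthonormal basis. The estimator is diffuse, unbiased, stable and efficient.

### C. Affine Structure of $G/H$

*1) Connections:* We recall some facts from [13] and [14, Ch. X]. Every $G$-invariant tensor is parallel for the canonical connection $\nabla^c$. The connection
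$$\nabla=\nabla^c+\Lambda,\qquad \Lambda_XY=\tfrac12[X,Y]_{\mathfrak m},$$
is invariant, complete and torsion-free, and its exponential map is $\mathrm{Exp}$. Its curvature is
$$R(X,Y)=[\Lambda_X,\Lambda_Y]-\Lambda_{[X,Y]_{\mathfrak m}}-\mathrm{ad}_{[X,Y]_{\mathfrak h}}.$$
The *Jacobi operator* is therefore
$$J_vX:=R(X,v)v=-\Lambda_v^2X-[v,[v,X]_{\mathfrak h}]. \tag{2}$$
We call $\Theta$ *flat* if $R=0$. On a Lie group, $R(X,Y)=-\frac14\mathrm{ad}_{[X,Y]}$. On Lie groups and on symmetric spaces (where $[\mathfrak m,\mathfrak m]\subseteq\mathfrak h$), we have $\nabla R=0$.

The word "parallel" refers to $\nabla$ unless stated otherwise. A function $z$ is *affine* if $dz$ is parallel.

*2) The Derivative of the Error:* For $v\in\mathcal D_\theta$ and $y=\mathrm{Exp}_\theta v$, define $Q_vX=-\nabla_X\mathrm{Log}_{(\cdot)}y$. The operator $Q_v$ is analytic in $v$.

**Lemma 1 (Properties of Log).** *The following hold.*

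1. *$\nabla_\eta\eta=-\eta$.*
2. *$Q_v=I-\frac13J_v-\frac1{12}J'_v+O(\|v\|^4)$, where $J'_vX=(\nabla_vR)(X,v)v$.*
3. *If $q$ is a parallel symmetric bilinear form and $z$ is an affine function, both defined near $\theta$, then*
$$d\big[\tfrac12q(\eta,\eta)\big]=-q(\eta,\cdot),\qquad d\big[z+dz(\eta)\big]=0.$$

*Proof.* See Appendix A. ∎

For a vector $z$ of affine functions, we put $T=z+dz(\eta)$. It is locally independent of $\theta$, and it equals $z(\hat\theta)$ whenever $z$ is defined along the geodesic from $\theta$ to $\hat\theta$.

We write $\ell\doteq\tilde\ell$ if, for almost every $x$, the two sides have the same differential wherever both are defined in $U_x$. On a connected set, this means that they differ by a function of $x$ alone.

## III. The Efficiency Equation

We first restate the equality condition of [5], [7].

**Lemma 2.** *If $\hat\theta$ is efficient, then for almost every $x$,*
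$$d\ell=A(\eta-b,\cdot)\quad\text{on }U_x, \tag{3}$$
*where $A=F(\Phi^{-1}\cdot,\cdot)$ is a smooth field of nondegenerate bilinear forms. Conversely, if at each $\theta$ the score is almost surely an affine function of $\eta$, then $\hat\theta$ is efficient.*

*Proof.* The difference between the two sides of (1) is the covariance of $\eta-b-\Phi F^{-1}d\ell$. If it vanishes, then $\Phi$ is invertible because $\Sigma$ is, and (3) holds almost surely at each $\theta$. Apply this on a countable dense set of parameters and use continuity on $U_x$.

For the converse, the linear part of the affine function is invertible because $F$ is. Thus $\eta-b$ is linear in $d\ell$, and equality follows. ∎

The form $A$ need not be symmetric or invariant. It is constrained because the right side of (3) must be closed for almost every $x$.

**Lemma 3 (Integrability Conditions).** *Let $\hat\theta$ be diffuse and efficient. Then the following hold on $U$.*

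1. *If $b=0$, then $A$ is symmetric.*
2. *$(\nabla_XA)(Z,Y)=(\nabla_YA)(Z,X)$.*
3. *The tensor $r(X,Y,Z,W)=A(R(X,Y)Z,W)$ is skew in $Z,W$, and $r(X,Y,Z,W)=r(Z,W,X,Y)$.*
4. *$(\nabla_vA)(J_vX,v)=0$.*

*Proof.* Fix $\theta$, and let $\omega$ be the exterior derivative of $A(b,\cdot)$. Taking the exterior derivative of (3) gives
$$(\nabla_XA)(v,Y)-(\nabla_YA)(v,X)-A(Q_vX,Y)+A(Q_vY,X)=\omega(X,Y) \tag{4}$$
at $v=\eta$, almost surely. Both sides are analytic in $v$ on the connected set $\mathcal D_\theta$. The zero set of a nonzero analytic function has zero volume, so diffuseness implies (4) for every $v\in\mathcal D_\theta$.

Expand (4) at $v=0$ using Lemma 1. Degrees zero and one give properties 1 and 2. Degrees two and three show that $A(J_vX,Y)$ and $A(J'_vX,Y)$ are symmetric in $X,Y$. Since $J_vv=J'_vv=0$, it follows that
$$r(X,v,v,v)=0,\qquad A(J'_vX,v)=0. \tag{5}$$
Differentiating the first identity covariantly along $v$ and subtracting the second gives property 4.

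Linearizing the first identity in $v$ gives
$$r(X,Y,v,v)+r(X,v,Y,v)+r(X,v,v,Y)=0.$$
Subtract the same equation with $X$ and $Y$ exchanged. The last terms cancel. The first Bianchi identity gives $R(X,v)Y-R(Y,v)X=R(X,Y)v$, so we obtain $3r(X,Y,v,v)=0$. Thus $r$ is skew in both pairs and satisfies the Bianchi identity. As for the Riemann tensor, these properties imply the pair symmetry. ∎

## IV. Attainment of the CRB

### A. Repeated Measurements

**Theorem 1 (Attainment with I.I.D. Data).** *Let $x=(x_1,\dots,x_m)$ consist of $m\ge2$ i.i.d. measurements, each with a log-likelihood $\ell_1$ that is smooth on $U$. If some estimator is efficient, then $\Theta$ is flat. Moreover, near each point of $U$ there are affine coordinates $z$, a statistic $t$ and smooth functions $\xi,\kappa$ such that, almost surely,*
$$\ell_1(x_j|\theta)\doteq\xi(\theta)^\top t(x_j)-\kappa(\theta),\qquad \eta=\frac1m\sum_{j=1}^mt(x_j)-z(\theta). \tag{6}$$
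*Conversely, near any point of a flat space there is a model that has an unbiased efficient estimator for every $m$.*

*Proof.* Consider the smooth vector fields $s(x_j)=\Phi F^{-1}d\ell_1(x_j|\cdot)$ on $U$. Let $S$ be the support of their common law in the separable Fréchet space of smooth vector fields. Call a vector field $Y$ *radial* if $\nabla_YY=-Y$.

By (3), $\eta=b+\sum_js(x_j)$. By Lemma 1, the right side almost surely satisfies the radial equation on a countable dense subset of $U$, and hence on all of $U$. Being radial is a closed condition, and the measurements are independent. Therefore
$$b+s_1+\dots+s_m\ \text{ is radial for all } s_1,\dots,s_m\in S.$$

Fix $s_0\in S$. Put $\eta_0=b+ms_0$ and $\{u,w\}=\nabla_uw+\nabla_wu$. Since $m\ge2$, the four fields $\eta_0$, $\eta_0+u$, $\eta_0+w$ and $\eta_0+u+w$ are radial for all $u,w\in S-s_0$. The alternating sum of their equations is $\{u,w\}=0$. In particular $\nabla_uu=0$. Comparing the equations of $\eta_0+u$ and $\eta_0$, we arrive at
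$$\{u,w\}=0,\qquad\{\eta_0,u\}=-u. \tag{7}$$

Since $\Sigma$ is nonsingular, we can choose $u_1,\dots,u_n\in S-s_0$ that form a frame near any given point. Define functions $z^i$ by $\eta_0=-\sum_iz^iu_i$. Then (7) gives
$$-u_j=\{\eta_0,u_j\}=-\sum_iu_j(z^i)\,u_i.$$
Hence $z$ is a local coordinate system with $u_j=\partial/\partial z^j$. Its Christoffel symbols are symmetric because $\nabla$ is torsion-free, and they are skew by (7). They therefore vanish. So $R=0$ near this point, and by homogeneity $R=0$ everywhere.

Each $u\in S-s_0$ satisfies $\{u,u_j\}=0$, so its components in these coordinates are constant. Let $t(x_j)$ be the components of $m(s(x_j)-s_0)$. This gives the formula for $\eta$.

The form $A(s,\cdot)$ is closed for almost every $s$, and hence for every $s\in S$. Locally we can therefore write $A(s_0,\cdot)=-d\kappa$ and $A(u_i,\cdot)=m\,d\xi_i$. This gives the formula for $\ell_1$.

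For the converse, take a small ball in affine coordinates. Apply Example 1 to the exponential tilts of the uniform distribution on that ball. ∎

**Remark 1 (Extensions).** Homogeneity was used only to pass from flatness on $U$ to flatness on $\Theta$. The same proof applies to the exact bound (1) on any Riemannian manifold.

Flatness also follows for three or more independent sensors with different smooth likelihoods, provided each has nonsingular Fisher information. Let $\mathcal V_j$ be the span of the differences of elements in the support for sensor $j$. As above, $\{\mathcal V_i,\mathcal V_j\}=0$ for $i\ne j$. Let $u$ range over a local frame from $\mathcal V_1$. The equations $\{u,w\}=0$ then determine $w$ from its value at one point, so their solution space has dimension at most $n$. Hence $\mathcal V_2=\mathcal V_3$ locally. This gives $\{\mathcal V_2,\mathcal V_2\}=0$, and the argument proceeds from (7).

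### B. Unbiased Estimators

We now allow arbitrary data. We say that $\mathfrak m$ *splits* if $\mathfrak m=\mathfrak m_0\oplus\mathfrak m_1$, where the summands are $\mathrm{ad}_{\mathfrak h}$-invariant (either may be zero) and:

- **(S1)** $[\mathfrak m_0,\mathfrak m_1]_{\mathfrak m}=0$ and $[\mathfrak m_i,\mathfrak m_i]_{\mathfrak m}\subseteq\mathfrak m_i$ for $i=0,1$;
- **(S2)** $R(X,Y)\mathfrak m_0=0$ for all $X,Y\in\mathfrak m$;
- **(S3)** $\mathfrak m_1$ has an inner product for which $\mathrm{ad}_{\mathfrak h}$ and all $\Lambda_X$ act skew-symmetrically.

Thus $\mathfrak m_0$ is flat and $\mathfrak m_1$ is naturally reductive. By (S1), the summands locally define parallel distributions. We write $\eta_1$ for the $\mathfrak m_1$-component of $\eta$.

The next lemma solves the integrability conditions. Although $A$ is not assumed to be invariant, it is forced to be so on the curved part of the space.

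**Lemma 4 (Splitting).** *Let $A$ be a Riemannian metric on an open subset of $\Theta$ that satisfies properties 2–4 of Lemma 3. Then $\mathfrak m$ splits, and near each point*
$$A=\sum_{i,j}\frac{\partial^2\psi}{\partial z^i\partial z^j}\,dz^i\otimes dz^j+q. \tag{8}$$
*Here the $z^i$ are affine functions whose differentials form a basis of the annihilator of $\mathfrak m_1$, and $\psi(z)$ has a positive definite Hessian. The form $q$ is parallel, has kernel $\mathfrak m_0$, and restricts to an inner product as in (S3).*

*Proof.* See Appendix B. ∎

**Theorem 2 (Attainment by Unbiased Estimators).** *Let $\Theta$ be any reductive homogeneous space. A diffuse estimator is unbiased, stable and efficient if and only if $\mathfrak m$ splits and, near each point of $U$,*
$$\ell\doteq\psi(z)+\psi'(z)(T-z)-\tfrac12q(\eta_1,\eta_1), \tag{9}$$
*with $z,\psi,q$ as in Lemma 4.*

*Such a model and estimator exist, with $U=\Theta$, if $\mathfrak m$ splits and $\Theta$ is simply connected. They also exist if $\Theta$ is naturally reductive.*

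*Proof.* Suppose that $\hat\theta$ has the three properties. By Lemma 3, $A$ is symmetric. Choose an $F$-orthonormal basis that diagonalizes $A$. In this basis $\Phi=A^{-1}$, so stability makes $A$ positive definite. Lemma 4 now gives (8). By Lemma 1, the differential of the right side of (9) is
$$\psi''(T-z,dz)+q(\eta,\cdot)=A(\eta,\cdot),$$
which equals $d\ell$ by (3).

Conversely, (9) gives $d\ell=A(\eta,\cdot)$ with $A$ positive definite. Taking expectations gives $b=0$, and Lemma 2 gives efficiency. The matrix $\Phi=A^{-1}F$ has positive eigenvalues.

If $\Theta$ is naturally reductive, then $\nabla$ is the Levi-Civita connection of an invariant metric, and Example 2 applies.

Finally, suppose that $\mathfrak m$ splits and $\Theta$ is simply connected. Then $H$ is connected, so the two distributions and the metric on $\mathfrak m_1$ are globally defined and $G$-invariant. By (S2), the distribution $\mathfrak m_0$ has a global parallel frame. Declaring this frame orthonormal, and orthogonal to $\mathfrak m_1$, gives a complete metric whose Levi-Civita connection is $\nabla$.

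By the de Rham theorem [14, Ch. IV], $\Theta$ is a Riemannian product $\mathbb R^k\times\Theta_1$. The group $G$ preserves both foliations and acts transitively by isometries on $\Theta_1$. The product metric is therefore homogeneous, and Example 2 applies again. ∎

The first two terms of (9) form an exponential family with mean parameter $z$, and the last is a Riemannian Gaussian. Examples 1 and 2 thus account for all the likelihoods in Theorem 2.

**Remark 2 (Role of the Hypotheses).** Diffuseness cannot be omitted. On any $\Theta$, choose $y_0,\dots,y_n$ whose logarithms at $\theta_0$ form a small regular simplex centered at $0$. For $\theta$ near $\theta_0$, let $p_i(\theta)>0$ be the weights with $\sum p_i=1$ and $\sum p_i\mathrm{Log}_\theta y_i=0$ (cf. [15]). Observe $i$ with probability $p_i(\theta)$ and report $y_i$.

This estimator is unbiased. Differentiating gives $\Phi=\mathbb E[Q_\eta]$, which is close to $I$, so the estimator is stable and $F$ is nonsingular. The $n$ components of the score then span all centered functions of $i$, so the estimator is efficient.

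Stability cannot be omitted from (9) either. On a sphere, the density proportional to $\exp(+\rho^2/2)$ gives an unbiased efficient estimator with $A$ negative definite.

### C. Biased Estimators on Lie Groups and Symmetric Spaces

Suppose that $\nabla R=0$. The span $P$ of all vectors $R(X,Y)Z$ is then a parallel distribution. Its annihilator is a parallel bundle with zero curvature. It is therefore locally spanned by the differentials of affine functions $z^1,\dots,z^k$, where $k=n-\dim P$.

**Theorem 3 (Attainment with Arbitrary Bias).** *Suppose that $\nabla R=0$. A diffuse estimator is efficient if and only if, near each point of $U$,*
$$\ell\doteq-\tfrac12q(\eta,\eta)+\xi(\theta)^\top T-\kappa(\theta), \tag{10}$$
*where $\xi,\kappa$ are smooth and $q$ is a parallel nondegenerate symmetric form, possibly indefinite.*

*Such a model and estimator exist on some open set if and only if $\mathfrak m$ has a nondegenerate symmetric form for which every $R(X,Y)$ is skew.*

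*Proof.* If (10) holds, then the score is affine in $\eta$ by Lemma 1, and Lemma 2 applies. Conversely, let $\hat\theta$ be diffuse and efficient.

*Step 1: $A$ is symmetric on $P$.* Let $\mathfrak k$ be the span of the operators $R(X,Y)$ at a point. Since $\nabla R=0$, the Ambrose-Singer theorem [14, Ch. II] identifies $\mathfrak k$ with the holonomy algebra, and
$$[K,R(Z,W)]=R(KZ,W)+R(Z,KW)\qquad\text{for }K\in\mathfrak k.$$
By the pair symmetry in Lemma 3, the formula $\beta(K,R(Z,W))=A(KZ,W)$ defines a symmetric bilinear form on $\mathfrak k$. Put
$$\tau(K,K',K'')=\beta([K,K'],K'')+\beta(K',[K,K'']).$$
This form is symmetric in its last two arguments, and $\tau(K,K,K)=0$. Writing $\Omega(X,Y)=A(X,Y)-A(Y,X)$, we have
$$\begin{aligned}\tau(K,K',R(Z,W))&=A([K,K']Z,W)+A(K'KZ,W)+A(K'Z,KW)\\&=A(KK'Z,W)+A(K'Z,KW)\\&=\Omega(K'Z,KW).\end{aligned}$$
The last line uses $A(KK'Z,W)=-A(KW,K'Z)$ from Lemma 3.

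The left side is skew in $Z,W$. Hence $\Omega(K'Z,KW)=-\Omega(K'W,KZ)=\Omega(KZ,K'W)$, so $\tau$ is also symmetric in its first two arguments. A totally symmetric form that vanishes on the diagonal is zero. Thus $\Omega$ vanishes on $P\times P$.

*Step 2: Construction of $q$.* At a point $\theta_0$, extend a basis of $P$ to a basis of the tangent space. Let $[\,a\ \ c\,]$ be the rows of $A$ indexed by $P$. This matrix has full row rank, and $a$ is symmetric by Step 1. Set
$$q=\begin{bmatrix}a&c\\c^\top&\lambda^{-1}I\end{bmatrix},\qquad\det q=\lambda^{-k}\det(a-\lambda cc^\top).$$
The polynomial $\det(a-\lambda cc^\top)$ is nonzero at $\lambda=\mathrm i$. Indeed, suppose $(a-\mathrm i\,cc^\top)w=0$. Multiplying by $w^*$ and taking imaginary parts gives $c^\top w=0$. Then $aw=0$, and so $w=0$.

We can therefore choose a real $\lambda\ne0$ for which $q$ is nondegenerate. Since $q(KZ,W)=A(KZ,W)$ is skew in $Z,W$, the holonomy algebra preserves $q$. Hence $q$ extends to a parallel form near $\theta_0$.

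*Step 3: The remainder.* Differentiating property 3 of Lemma 3 and using $\nabla R=0$ shows that $(\nabla_XA)(KZ,W)$ is skew in $Z,W$. By property 2, it is symmetric in $X,W$. A trilinear form with these two symmetries vanishes.

The restriction of $A-q$ to $P\times T\Theta$ is therefore parallel. It vanishes at $\theta_0$, so it vanishes nearby. Thus $A-q=\sum_idz^i\otimes\alpha_i$ for some one-forms $\alpha_i$. These are closed by property 2, so locally $\alpha_i=d\xi_i$. Equation (3) becomes
$$d\ell=d\big[-\tfrac12q(\eta,\eta)+\xi^\top T\big]-\big[z^\top d\xi+A(b,\cdot)\big].$$
The last bracket is closed and does not depend on $x$, so locally it equals $d\kappa$. This proves (10), together with the necessity of the algebraic condition.

*Step 4: Existence.* A form satisfying the algebraic condition extends to a parallel form $q$ near a point. Let $U$ be a small ball around that point. Take $\mathcal X=U$, $\hat\theta(x)=x$, and $f\propto\exp(-\frac12q(\eta,\eta))$, normalized for each $\theta$. This model satisfies (A1), (A2) and (10). ∎

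## V. Applications

### A. Tests on the Lie Algebra

**Corollary 1 (Lie Groups).** *Let $\Theta=G$. Each statement below concerns existence for some model on some open set.*

1. *An efficient estimator from $m\ge2$ i.i.d. measurements exists if and only if $[[\mathfrak g,\mathfrak g],\mathfrak g]=0$.*
2. *A diffuse, unbiased, stable, efficient estimator exists only if $\mathfrak g$ is the direct sum of a compact Lie algebra and a nilpotent one of step at most two. The converse holds if $G$ is simply connected or compact.*
3. *A diffuse efficient estimator exists if and only if $\mathfrak g$ has a nondegenerate symmetric form that is invariant under $\mathrm{ad}_{[\mathfrak g,\mathfrak g]}$.*

*Proof.* Substitute $R(X,Y)=-\frac14\mathrm{ad}_{[X,Y]}$ in Theorems 1–3. For the second statement, (S1) says that $\mathfrak m_0$ and $\mathfrak m_1$ are ideals. Then (S2) says that $\mathfrak m_0$ has step at most two, and (S3) says that $\mathfrak m_1$ is compact. ∎

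The forms in the third statement are the Cartan-Schouten metrics of [11]. For common groups, the corollary gives the following.

| Group | I.i.d., $m\ge2$ | Diffuse, unbiased, stable | Diffuse, any bias |
|---|---|---|---|
| $\mathbb R^n$, Heisenberg groups | yes | yes | yes |
| $SO(d)$, $d\ge3$ | no | yes | yes |
| $SE(3)$; $SL(d,\mathbb R)$, $d\ge2$ | no | no | yes |
| $SE(2)$; $SE(d)$, $d\ge4$ | no | no | no |

The Heisenberg groups show that a bi-invariant Riemannian metric is not needed for attainment. In the third row, the Lie algebras are perfect and noncompact. The required forms are the pairing of angular with linear velocity on $\mathfrak{se}(3)$, and the Killing form on $\mathfrak{sl}(d,\mathbb R)$.

For the last row, let $\mathfrak t$ be the translations and let $q$ be invariant under $\mathrm{ad}_{[\mathfrak g,\mathfrak g]}$. For $w,w'\in\mathfrak t$, we have $q([w,X],w')=-q(X,[w,w'])=0$. Since $[\mathfrak t,\mathfrak g]=\mathfrak t$,
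$$q(\mathfrak t,\mathfrak t)=0. \tag{11}$$
For $d=2$, the identity $q([w,X],X)=0$ then puts $\mathfrak t$ in the kernel of $q$. For $d\ge4$, the algebra is perfect, so a nondegenerate $q$ would embed $\mathfrak t$ as a submodule of $\mathfrak{so}(d)^*\cong\mathfrak{so}(d)$. But $\mathfrak{so}(d)$ has no ideal of dimension $d$.

On $SE(3)$, the stability assumption can be dropped.

**Corollary 2 (Pose Estimation).** *On $SE(3)$ with the principal logarithm, no diffuse unbiased estimator is efficient.*

*Proof.* Suppose that one is. Here $P=\mathfrak g$, so the proof of Theorem 3 gives $A=q$ and $d\ell=q(\eta,\cdot)$. Since $\nabla R=0$, the operator $Q_v$ is a power series in $J_v=-\frac14\mathrm{ad}_v^2$ near $v=0$. By analyticity, it preserves $\mathfrak t$ for all $v$.

Take $0\ne w\in\mathfrak t$. The rotational part of the error is constant along the geodesic $g\exp(tw)$, so the logarithm remains defined along it. By (11),
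$$\frac{d^2}{dt^2}\ell(x|g\exp(tw))=-q(Q_\eta w,w)=0.$$
Normalization of the density now gives $\mathbb E[\exp(t\,d\ell(w))]=1$ for small $t$. Since $\mathbb E[d\ell(w)]=0$, the strict Jensen inequality forces $d\ell(w)=0$ almost surely. This contradicts the nonsingularity of $F$. ∎

### B. Iterative Parameter Estimation

The generalized Fisher scoring algorithm of [7] iterates $\theta\mapsto\mathrm{Exp}_\theta(F^{-1}d\ell)$. Suppose that a single step, lying in $\mathcal D$, reaches the same point $\hat\theta(x)$ from every initial guess in $U$. Then $\eta=F^{-1}d\ell$, so $\hat\theta$ is efficient. By Theorem 1, this one-step termination can occur with repeated measurements only for an exponential family on a flat space.

### C. Landmarks and Directions

*Example 3 (Pose from Landmarks):* Consider the landmark problems of [7, Sec. V], with right cosets converted to left cosets by inversion.

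With one landmark, the parameter space is $SE(3)/SO(3)=\mathbb R^3$. It is flat when $\mathfrak m=\mathfrak t$, and under Gaussian noise the average of the measurements is efficient.

With two landmarks, the space is $SE(3)/SO(2)$, which is diffeomorphic to $\mathbb R^3\times S^2$. A simply connected manifold with a complete, flat, torsion-free connection is diffeomorphic to $\mathbb R^n$. So this space is not flat for any choice of $\mathfrak m$. By Theorem 1, no estimator is efficient for any $m\ge2$. The convergence to the CRB observed numerically in [7] therefore cannot become exact attainment of (1) at a finite sample size.

If $\mathfrak m$ contains $\mathfrak t$, then no diffuse estimator on this space is efficient for any experiment. By (2), $J_w=0$ and $J_vw=-\frac14\mathrm{ad}_v^2w$ for $w\in\mathfrak t$, and the vectors $J_vw$ span $\mathfrak t$. Lemma 3 gives $A(J_vw,w)=A(J_wv,v)=0$. Polarizing in $w$ yields $A(\mathfrak t,\mathfrak t)=0$. But a nonsingular $5\times5$ matrix cannot have a $3\times3$ zero block.

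*Example 4 (Direction-of-Arrival):* On $S^2$ we have $P=\mathfrak m$, and a parallel symmetric form is a multiple of the round metric. By Theorem 3, a diffuse estimator is efficient exactly when, locally,
$$\ell\doteq-c\,\rho(\theta,\hat\theta)^2-\kappa(\theta),\qquad c\ne0.$$
The differential of this function is discontinuous at the antipode of $\hat\theta$. Hence, if the likelihood is smooth on the whole sphere, no diffuse estimator attains the CRB everywhere.

## VI. Conclusion

Exact attainment of the CRB imposes a geometry on the parameter space. Repeated measurements require flatness. A diffuse, stable, unbiased estimator requires a product of a flat space and a naturally reductive one. On Lie groups and symmetric spaces, a diffuse estimator with arbitrary bias requires a parallel metric, which may be indefinite. In each case we determined the likelihood and proved a converse.

We have not classified biased estimators for general experiments on spaces with $\nabla R\ne0$. Lemma 3 still gives necessary conditions there, as Example 3 illustrates.

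## Appendix A: Proof of Lemma 1

Let $\gamma(t)=\mathrm{Exp}_\theta(tv)$ and $y=\gamma(1)$. For small $t$, we have $\mathrm{Log}_{\gamma(t)}y=(1-t)\dot\gamma(t)$. This proves property 1.

Move the initial point of $\gamma$ in the direction $X$ while keeping $y$ fixed. Since $\nabla$ is torsion-free, the variation field satisfies
$$Y''+J(t)Y=0,\qquad Y(0)=X,\quad Y'(0)=-Q_vX,\quad Y(1)=0,$$
where $J(t)=R(\cdot,\dot\gamma)\dot\gamma$ is written in a parallel frame. Integrating twice gives
$$Q_vX=X-\int_0^1(1-t)J(t)Y(t)\,dt.$$
Property 2 follows on substituting $J(t)=J_v+tJ'_v+O(\|v\|^4)$ and $Y(t)=(1-t)X+O(\|v\|^2)$.

For property 3, first let $v$ be small enough that $q$ and $z$ are defined along $\gamma$. Since $q$ and $dz$ are parallel, the curvature operators are $q$-skew and $dz\circ R=0$. Hence $q(Y,\dot\gamma)$ and $dz(Y)$ are affine functions of $t$. Both vanish at $t=1$, so
$$q(Q_vX,v)=q(X,v),\qquad dz(Q_vX)=dz(X).$$
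By analyticity, these identities hold for all $v\in\mathcal D_\theta$. They are equivalent to property 3. ∎

## Appendix B: Proof of Lemma 4

Write $\langle\cdot,\cdot\rangle=A$ and $C(X,Y,Z)=(\nabla_XA)(Y,Z)$. By property 2 of Lemma 3, $C$ is totally symmetric. By property 3, every $R(X,Y)$ is skew. We work on a small simply connected neighborhood.

*Step 1: A decomposition determined by $R$.* We use the standard decomposition of an algebraic curvature tensor (cf. [16]). Let $N$ be the common kernel of the operators $R(X,Y)$. The span of their images is $P=N^\perp$. Decompose $P=P_1\oplus\dots\oplus P_p$ orthogonally into subspaces that are irreducible under these operators.

The pair symmetry gives $R(X,Y)=0$ if $X\in N$, or if $X$ and $Y$ lie in different summands. The Bianchi identity then gives $R(P_i,P_i)P_j=0$ for $j\ne i$. Thus $R=\sum_iR_i$, where $R_i\neq0$ is a tensor on $P_i$.

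The $P_i$ are the only irreducible subspaces of $P$. Indeed, if a vector in such a subspace has a nonzero $P_i$-component, then some $R_i(X,Y)$ maps it to a nonzero vector of $P_i$.

By irreducibility, an inner product on $P_i$ that makes the curvature operators skew is unique up to scale. Rescaling it changes the norm of the $(1,3)$-tensor $R_i$. So there is exactly one such inner product $q_i$ for which $\|R_i\|=1$.

The collection consisting of $N$ and the pairs $(P_i,q_i)$ therefore depends on $R$ alone. Since $\nabla^cR=0$, it forms smooth $\nabla^c$-parallel subbundles and tensors on our neighborhood. Each of them is also invariant under the identity component of $H$. Extending each form by zero on the other summands, we can write
$$A=A_0+\sum_ie^{\phi_i}q_i,$$
where $A_0$ is a form on $N$ and the $\phi_i$ are smooth functions. Put $B_W=\nabla^c_WA$. This form is block diagonal, and it equals $d\phi_i(W)\langle\cdot,\cdot\rangle$ on $P_i$. Moreover,
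$$C(X,Y,Z)=B_X(Y,Z)-\langle\Lambda_XY,Z\rangle-\langle Y,\Lambda_XZ\rangle. \tag{12}$$
Since $\Lambda_vv=0$, we have $C(v,v,v)=B_v(v,v)$. Thus $C$ is the symmetrization of $B$:
$$3C(v,v,W)=B_W(v,v)+2B_v(v,W). \tag{13}$$

*Step 2: $B_W=0$ for $W\in P$.* Let $v$ have $P_i$-component $v_i\ne0$, and let $X\in P_i$. Put $W=J_vX=J_{v_i}X\in P_i$.

The vector $W$ is orthogonal to $v_i$, so $B_v(v,W)=0$. Property 4 of Lemma 3 gives $C(v,v,W)=0$. Hence $B_W(v,v)=0$ by (13).

Taking $v=v_i$ gives $d\phi_i(W)=0$. The other components of $v$ can be varied without changing $W$, so the remaining blocks of $B_W$ vanish too.

The vectors $J_{v_i}X$ span $P_i$, because $R$ is a combination of polarizations of $J$:
$$3R(X,Y)Z=\big[R(X,Y)Z+R(X,Z)Y\big]-\big[R(Y,X)Z+R(Y,Z)X\big].$$
This proves the claim.

*Step 3: The flat directions act trivially on $P$.* Let $Z\in N$ and $X\in P_i$. By (13), $3C(X,X,Z)=d\phi_i(Z)\|X\|^2$. Comparing this with formula (12) for $C(Z,X,X)$ gives
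$$\langle\Lambda_ZX,X\rangle=\tfrac13\,d\phi_i(Z)\,\|X\|^2. \tag{14}$$

Since $\nabla^cR=0$, for all $V,X,Y$ we have
$$(\nabla_VR)(X,Y)=[\Lambda_V,R(X,Y)]-R(\Lambda_VX,Y)-R(X,\Lambda_VY).$$
Insert this in the second Bianchi identity for $Z,X,Y$. Using $R(Z,\cdot)=0$ and $\Lambda_XZ=-\Lambda_ZX$, we obtain
$$[\Lambda_Z,R(X,Y)]=2R(\Lambda_ZX,Y)+2R(X,\Lambda_ZY).$$
Hence $\exp(t\Lambda_Z)$ normalizes the span of the curvature operators. It therefore preserves $N$ and $P$, and permutes the $P_i$. By continuity in $t$, it preserves each $P_i$, and so does $\Lambda_Z$.

Since $J_Z=0$, formula (2) gives $\Lambda_Z^2X=-[Z,[Z,X]_{\mathfrak h}]$. The right side lies in $N$ because $N$ is $\mathrm{ad}_{\mathfrak h}$-invariant. For $X\in P_i$, the left side lies in $P_i$. Thus $\Lambda_Z^2=0$ on $P_i$.

In particular, $\Lambda_Z$ has zero trace on $P_i$, so (14) gives $d\phi_i(Z)=0$. By (14) again, $\Lambda_Z$ is skew on $P_i$. A skew nilpotent operator vanishes, so $\Lambda_ZP=0$.

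*Step 4: The splitting.* By Steps 2 and 3, the $\phi_i$ are constant, and $B$ vanishes whenever one of its three arguments lies in $P$. The same holds for its symmetrization $C$. For $X,Y\in P$ and any $V$, equation (12) becomes
$$\langle\Lambda_XY,V\rangle+\langle Y,\Lambda_XV\rangle=0.$$
Taking $V\in N$ shows that $\Lambda_XY\in P$. Taking $V\in P$ shows that $\Lambda_X$ is skew on $P$. Together with Step 3, this proves (S1)–(S3) for $\mathfrak m_0=N$ and $\mathfrak m_1=P$. It also shows that $N$, $P$ and $q=\sum_ie^{\phi_i}q_i$ are $\nabla$-parallel.

The annihilator of $P$ is parallel and has zero curvature, so it has a parallel frame. Parallel one-forms are closed, so this frame is $dz^1,\dots,dz^k$ for affine functions $z^i$.

Write $A_0=\sum a_{ij}\,dz^i\otimes dz^j$. The tensor $\nabla A_0=C$ is totally symmetric and vanishes in the directions of $P$. Hence the $a_{ij}$ depend on $z$ alone, and $\partial a_{ij}/\partial z^l$ is totally symmetric. Two applications of the Poincaré lemma give $a_{ij}=\partial^2\psi/\partial z^i\partial z^j$. This is (8). ∎

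## References

[1] R. A. Wijsman, "On the attainment of the Cramér-Rao lower bound," *Ann. Statist.*, vol. 1, no. 3, pp. 538–542, 1973.

[2] U. Müller-Funk, F. Pukelsheim, and H. Witting, "On the attainment of the Cramér-Rao bound in $\mathbb L_r$-differentiable families of distributions," *Ann. Statist.*, vol. 17, no. 4, pp. 1742–1748, 1989.

[3] H. Hendriks, "A Cramér-Rao type lower bound for estimators with values in a manifold," *J. Multivariate Anal.*, vol. 38, pp. 245–261, 1991.

[4] J. M. Oller and J. M. Corcuera, "Intrinsic analysis of statistical estimation," *Ann. Statist.*, vol. 23, no. 5, pp. 1562–1581, 1995.

[5] S. T. Smith, "Covariance, subspace, and intrinsic Cramér-Rao bounds," *IEEE Trans. Signal Process.*, vol. 53, no. 5, pp. 1610–1630, 2005.

[6] S. Bonnabel and A. Barrau, "An intrinsic Cramér-Rao bound on Lie groups," arXiv:1506.05662, 2015.

[7] S. Khan and G. S. Chirikjian, "Parameter estimation on homogeneous spaces," arXiv:2411.00258, 2024.

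[8] M. Henmi and R. Kobayashi, "Hooke's law in statistical manifolds and divergences," *Nagoya Math. J.*, vol. 159, pp. 1–24, 2000.

[9] N. Ay and S. Amari, "A novel approach to canonical divergences within information geometry," *Entropy*, vol. 17, no. 12, pp. 8111–8129, 2015.

[10] D. Felice and N. Ay, "Towards a canonical divergence within information geometry," arXiv:1806.11363, 2018.

[11] A. Diatta, B. Manga, and F. Sy, "Cartan-Schouten metrics for information geometry and machine learning," arXiv:2408.15854, 2024.

[12] X. Pennec, "Intrinsic statistics on Riemannian manifolds: Basic tools for geometric measurements," *J. Math. Imaging Vis.*, vol. 25, pp. 127–154, 2006.

[13] K. Nomizu, "Invariant affine connections on homogeneous spaces," *Amer. J. Math.*, vol. 76, pp. 33–65, 1954.

[14] S. Kobayashi and K. Nomizu, *Foundations of Differential Geometry*, vols. I and II. Interscience, 1963 and 1969.

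[15] X. Pennec, "Barycentric subspace analysis on manifolds," *Ann. Statist.*, vol. 46, no. 6A, pp. 2711–2746, 2018.

[16] J. Simons, "On the transitivity of holonomy systems," *Ann. of Math.*, vol. 76, pp. 213–234, 1962.
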